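# Very Efficient Identification with Arbitrary Hypotheses and from Random Texts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fontani gave a necessary condition for very efficient identification of a uniform class of p-time languages, and proved that it suffices for identification with probability if and only if $\mathcal{NP}=\mathcal{RP}$. That theorem requires the learner to use the indexes of the class. We show that, with arbitrary hypotheses, the condition suffices if and only if every disjoint pair of $\mathcal{NP}$ sets is $\mathcal{BPP}$-separable. If the convergence bound is imposed language by language, the threshold is $\mathcal{NP}=\mathcal{RP}$ even for arbitrary hypotheses. We also determine the exact thresholds for informants and for random texts. Finally, we characterize efficient measure identification unconditionally, and prove that the corresponding condition characterizes very efficient measure identification if and only if $\mathcal P=\mathcal{NP}$.

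**Key Words:** Learning Theory, Disjoint NP Pairs

**Category:** I.2.6

## 1 Introduction

We study which classes of languages can be identified in the limit [Gold 67] by a polynomial-time (p-time) learner that has to converge early. The framework is that of [Fontani 00] and [Fontani 01]. Identification is *efficient* if convergence takes a number of steps polynomial in the least index of the target. It is *very efficient* if this number is polynomial in the length of that index. There are three kinds of data:

(1) The characteristic sequence of the target (*identification on informant*).

(2) Random elements of the target, whose probabilities have an inverse polynomial lower bound (*measure identification*).

(3) The characteristic sequence together with fair coin tosses (*identification with probability*).

In cases (1) and (3), very efficient identification requires a condition $(*')$, which says that each language differs early from all its predecessors. By Theorems 3 and 9 of [Fontani 01], this condition is sufficient in case (1) exactly when $\mathcal P=\mathcal{NP}$, and in case (3) exactly when $\mathcal{NP}=\mathcal{RP}$. For case (2), that paper gives a sufficient condition and no characterization.

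The hardness proof for Theorem 9 reads a satisfying assignment off the learner's guess. Its languages are cofinite, and are easy to identify if the learner may list their complements. This leaves open whether the difficulty lies only in producing an index of the prescribed form. Our main result answers this question and covers random texts as well.

**Main Theorem** *The statement "every uniform class satisfying $(*')$ is very efficiently identifiable" is equivalent to the corresponding entry below.*

| Paradigm | Indexes of the class | Arbitrary hypotheses |
|---|---|---|
| informant | $\mathcal P=\mathcal{NP}$ [Fontani 01] | $\mathrm{Sep}(\mathcal P)$ |
| probability | $\mathcal{NP}=\mathcal{RP}$ [Fontani 01] | $\mathrm{Sep}(\mathcal{BPP})$ |
| measure | $\mathcal{NP}=\mathcal{RP}$ and TSearch | $\mathrm{Sep}(\mathcal{BPP})$ and TSep |

Here Sep asserts that all disjoint $\mathcal{NP}$ pairs are separable. TSep and TSearch assert that unary separation and search problems are easy. Section 2 gives the definitions.

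Hardness of learning with prescribed hypotheses goes back to [Pitt and Valiant 88]. Hardness for all efficiently evaluable hypotheses was obtained from cryptographic assumptions in [Kearns and Valiant 94]. The closest later result we know is in [Blanc et al. 25]: $\mathcal{NP}=\mathcal{RP}$ if and only if every $\mathcal{NP}$-enumerable class is PAC learnable in polynomial time, even improperly, from a number of samples linear in its VC dimension. There, too, hypotheses must be efficiently evaluable, since otherwise a PAC learner can leave all the work to its hypothesis. Our reductions for arbitrary hypotheses only test whether two guesses are equal, so they apply even when the meaning of a guess is not computable.

Lower bounds on probabilities are used to learn from random texts in [Angluin 88] and [Kapur and Bilardi 92]. Statistical rates are studied in [Kalavasis, Mehrotra and Velegkas 25] and [Høgsgaard and Pabbaraju 26]. The constants in those rates may depend arbitrarily on the target distribution, whereas our bounds must be polynomial in the index or in its length.

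In Section 4 we treat informants and construct the hard classes (Theorem 1).

In Section 5 we convert informant learners into measure learners at optimal cost, characterize efficient measure identification, and determine when the analogous very efficient characterization holds (Theorems 2–4).

In Section 6 we prove the other three new entries of the table (Theorems 5 and 7). We also give a representation-independent characterization of $\mathcal{NP}=\mathcal{RP}$ (Theorem 6).

## 2 Preliminaries

### 2.1 Coding

A language is a subset of $\omega$, the set of natural numbers. We put $L(x)=1$ if $x\in L$ and $L(x)=0$ otherwise, and write $L[u]$ for the string $L(0)\cdots L(u-1)$. For $L\ne L'$, let $\Delta(L,L')$ be the least point where they differ.

The length of a string, or the binary length of a number, is written $|x|$, with $|0|=0$. Tuples of strings are coded by positive integers in a standard p-time way. The length of a code is at least, and is linear in, the total length of the tuple including separators. We use Cantor's pairing function $\langle x,y\rangle\ge\max(x,y)$.

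Polynomials have nonnegative integer coefficients. Enlarging them if necessary, we assume $p(x)>x$ for those in one variable.

### 2.2 Complexity statements

A pair $(A_0,A_1)$ is *$\mathcal P$-separable* if a p-time algorithm with values in $\{0,1\}$ outputs $b$ on every input in $A_b$. It is *$\mathcal{BPP}$-separable* if a probabilistic p-time algorithm does so with probability at least $2/3$. Nothing is required of the output on other inputs. We consider four statements.

- $\mathrm{Sep}(\mathcal P)$: every disjoint pair of $\mathcal{NP}$ sets is $\mathcal P$-separable.
- $\mathrm{Sep}(\mathcal{BPP})$: every such pair is $\mathcal{BPP}$-separable.
- TSep: every disjoint pair of $\mathcal{NP}$ subsets of $0^*$ is $\mathcal P$-separable.
- TSearch: for every $\mathcal{NP}$ witness relation, some p-time algorithm finds a witness for each $z\in0^*$ that has one.

All four follow from $\mathcal P=\mathcal{NP}$. The first implies $\mathcal P=\mathcal{UP}$ [Grollmann and Selman 88], but relative to some oracle it holds together with $\mathcal P\ne\mathcal{NP}$ [Homer and Selman 92]. The last is the padded form of "every NE predicate is E-solvable" [Allender and Watanabe 90].

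## 3 Efficient identification: basic concepts

**Definition 1** A *uniform class* is a sequence of languages $\mathcal W=(L_i)_{i\in\omega}$ such that "$x\in L_i$" is decidable in time polynomial in $|i|+|x|$. Whenever texts are involved, its languages are assumed nonempty.

**Notation 1** For $L\in\mathcal W$, let $m(L)$ be its least index and let $n(L)=|m(L)|$. With $\max\emptyset=0$, put
$$d(L)=\max\{\Delta(L,L_j)+1: j<m(L)\},$$
$$d^\cap(L)=\max\{\Delta(L,L_j)+1: j<m(L),\ L_j\cap L\neq\emptyset\}.$$
Each of the following conditions asks for one polynomial $p$ such that the inequality holds for all $L\in\mathcal W$:
$$(*)\ \ d(L)\le p(m(L)),\qquad (*')\ \ d(L)\le p(n(L)),$$
$$(\cap)\ \ d^\cap(L)\le p(m(L)),\qquad (\cap')\ \ d^\cap(L)\le p(n(L)).$$
The first two are Fontani's.

**Definition 2** A *hypothesis space* is any sequence $(H_e)_{e\in\omega}$ of languages, with no effectivity requirement. We say that $e$ *names* $H_e$. A sequence of guesses *converges to $L$ within $T$ steps* if, from step $T$ on, it is constant and names $L$. A learner is *proper* if its hypothesis space is $\mathcal W$.

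**Definition 3** For a polynomial $r$, let $\mathcal D_r(L)$ be the set of distributions $\delta$ with support $L$ such that $\delta(x)\ge1/r(x)$ for all $x\in L$. A *$\delta$-text* is a sequence of independent samples from $\delta$.

**Definition 4** Learners are deterministic p-time functions. We define identification with bound $T(L,k)$, where $k\ge1$ is an integer.

(i) *On informant.* At step $u$ the learner receives $L[u]$.

(ii) *With probability.* At step $u$ it receives $L[u]$ and the first $u$ terms of a sequence of fair coin tosses.

(iii) *Measure identification.* At step $u$ it receives $k$ and the first $u$ terms of a $\delta$-text.

In each case we require, for all $L\in\mathcal W$ and all $k$, convergence to $L$ within $T(L,k)$ steps with probability greater than $1-1/k$. In (i) the parameter $k$ plays no role. In (iii), for every $r$ there must be a learner and a bound that work for all $L$ and all $\delta\in\mathcal D_r(L)$.

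**Definition 5** Identification is *efficient*, *very efficient* or *pointwise efficient* if, for some polynomial $q$, the bound is respectively
$$q(m(L),k),\qquad q(n(L),k),\qquad q(n(L)+d(L),k).$$
We write $EX$, with superscript *eff*, *v-eff* or *pt* and subscript *inf*, *prob* or *meas*, for the properly identifiable classes. We write $\overline{EX}$ for those identifiable in some hypothesis space.

With superscripts *eff* and *v-eff*, the unbarred classes are those of [Fontani 01], where $EX_{meas}$ is denoted $EX_{meas}(\mathcal D^1)$. Pointwise efficiency makes sense for every uniform class, and coincides with very efficient identification under $(*')$.

**Remark 1** Condition $(*')$ remains necessary for $\overline{EX}^{v\text{-}eff}_{prob}$, hence for $\overline{EX}^{v\text{-}eff}_{inf}$. Indeed, let $j<m(L)$ and $T=q(n(L),2)$. If $L_j[T]=L[T]$, the guess at step $T$ would name each of two different languages with probability greater than $1/2$.

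**Fact 1** *Let $\mathcal W$ satisfy $(*')$ with $p$, and let $L,L'\in\mathcal W$. If $u\ge p(n(L))$, $u\ge p(n(L'))$ and $L[u]=L'[u]$, then $L=L'$.*

**Proof** Otherwise we may assume $m(L')<m(L)$, and then $d(L)\ge u+1>p(n(L))$. q.e.d.

## 4 Identification on informant

We associate a pair of $\mathcal{NP}$ sets with each class, and a class with each pair of $\mathcal{NP}$ sets.

**Definition 6** The *prediction pair* of $\mathcal W$ and a polynomial $p$ consists of the sets
$$B_b=\{\sigma:(\exists i)\ p(|i|)\le|\sigma|\text{ and }L_i[|\sigma|+1]=\sigma b\},\qquad b=0,1.$$

Both sets are in $\mathcal{NP}$. By Fact 1, they are disjoint if $(*')$ holds with $p$. For every $L\in\mathcal W$,
$$L[u]\in B_{L(u)}\quad\text{whenever }u\ge p(n(L)).\tag{1}$$

**Definition 7** Let $f$ map strings to bits. For a string $\sigma$, let $H^f_\sigma$ be the language $H$ with $H[|\sigma|]=\sigma$ and $H(u)=f(H[u])$ for all $u\ge|\sigma|$. These languages form the hypothesis space $H^f$.

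**Fact 2** *Let $f$ be a computable function separating the prediction pair. From $\sigma$ one can write, in polynomial time, a program that decides $H^f_\sigma$ in polynomial time whenever $H^f_\sigma\in\mathcal W$.*

**Proof** On input $x$, the program searches for $u\ge|\sigma|$ and $i$ such that $p(|i|)\le u$ and $L_i[u]=H^f_\sigma[u]$. It then outputs $L_i(x)$. For any such $u$ and $i$, (1) and induction give $H^f_\sigma=L_i$. If $H^f_\sigma\in\mathcal W$, the search ends, after a time independent of $x$. q.e.d.

**Definition 8** For a binary string $z=z_0\cdots z_{|z|-1}$ and an integer $c\ge1$, put
$$s=s(z,c)=2\langle|z|,c\rangle+2,\qquad t=s^c,$$
$$K_0(z,c)=\{2x:z_x=1\}\cup\{s-1\},\qquad K_1(z,c)=K_0(z,c)\cup\{t\}.$$
Let $A_0,A_1\in\mathcal{NP}$ have fixed witness relations. They need not be disjoint. The uniform class $\mathcal W(A_0,A_1)$ is indexed as follows.

- A *short index* codes $(z,1^c,1^s,b,y)$, where $y$ witnesses $z\in A_b$. It names $K_b(z,c)$.
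- A *long index* codes $(z,1^c,1^t)$. It names $K_0(z,c)$.
- Every other number, including $0$, names $\{0\}$.

Since $|z|,c\le s\le t$, there is a polynomial $\ell$, independent of $c$, such that short indexes have length at most $\ell(s)$ and long indexes have length at most $\ell(t)$. Call a language $L$ of the class *well separated* if $d(L)\le n(L)+1$.

**Fact 3** *If $z\notin A_0\cap A_1$ and $K=K_b(z,c)$ belongs to $\mathcal W(A_0,A_1)$, then $K$ is well separated. In particular, the class satisfies $(*')$ when $A_0\cap A_1=\emptyset$.*

**Proof** We have $n(K)\ge s$. The only odd element of $K$ is $s-1$, and it determines $|z|$ and $c$. The even elements below $s$ determine $z$. Hence every other language of the class, except $K_{1-b}(z,c)$, differs from $K$ below $s$.

Suppose that $K_{1-b}(z,c)$ belongs to the class and has a smaller least index than $K$. Then $K_1(z,c)$ is in the class, so $z\in A_1$ and $z\notin A_0$. Thus $K_0(z,c)$ has only its long index, and $n(K)\ge n(K_0(z,c))\ge t$. The two languages differ at $t$, so again $d(K)\le n(K)+1$.

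Finally, $d(\{0\})=0$. q.e.d.

### 4.1 Main results for $\overline{EX}^{v\text{-}eff}_{inf}$

**Theorem 1** *The following are equivalent:*

(i) *Every uniform class satisfying $(*')$ is in $\overline{EX}^{v\text{-}eff}_{inf}$.*

(ii) *Every such class is very efficiently identified on informant by a learner whose final guess is a p-time program for the target.*

(iii) $\mathrm{Sep}(\mathcal P)$.

The proof rests on two propositions. Call a hypothesis space *printable* if $H_e[u]$ is computable in time polynomial in $|e|+u$.

**Proposition 1** *A uniform class is very efficiently identifiable on informant in a printable space if and only if its prediction pair is $\mathcal P$-separable for some $p$.*

**Proof** Let $f$ be a p-time separator. The space $H^f$ is printable. Given $L[v]$, the learner finds the last $u<v$ with $f(L[u])\ne L(u)$ and guesses $L[u+1]$. If there is no such $u$, it guesses the empty string. By (1), the guess is a fixed string $\sigma$ from step $p(n(L))$ on. Since $f$ makes no error on $L$ after $\sigma$, we have $H^f_\sigma=L$.

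Conversely, suppose $g$ converges within $p(n(L))$ steps in a printable space $H$. Then $\sigma\mapsto H_{g(\sigma)}(|\sigma|)$ is a p-time separator of the prediction pair for $p$. q.e.d.

**Proposition 2** *Suppose a learner, in any hypothesis space, very efficiently identifies on informant the well separated languages of $\mathcal W(A_0,A_1)$. Then $(A_0\setminus A_1,A_1\setminus A_0)$ is $\mathcal P$-separable.*

**Proof** Let $q(n(L))$ be the learner's bound. Fix $c$ so large that $s^c\ge10\,q(\ell(s))$ for every $s\ge2$. Given $z$, take $s$, $t$ and $K_b=K_b(z,c)$ as in Definition 8, and put
$$T_1=q(\ell(s)),\qquad T_2=q(\ell(t))\ge T_1.$$
Run the learner on $K_0$. Output $0$ if its guesses at steps $T_1$ and $T_2$ are equal, and $1$ otherwise. As $c$ is fixed, this takes time polynomial in $|z|$. In both cases below, Fact 3 shows that the learner's guarantee applies.

If $z\in A_0\setminus A_1$, then $K_0$ has a short index. The learner converges within $T_1$ steps, so the output is $0$.

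If $z\in A_1\setminus A_0$, then $K_1$ has a short index. Since $T_1\le t$, we have $K_0[T_1]=K_1[T_1]$, so the guess at step $T_1$ names $K_1$. Because $K_0$ has a long index, the guess at step $T_2$ names $K_0$. The guesses differ, so the output is $1$. q.e.d.

**Proof of Theorem 1** (iii)⇒(ii) follows from the learner of Proposition 1 and Fact 2. (ii)⇒(i) is trivial. (i)⇒(iii) follows from Fact 3 and Proposition 2. q.e.d.

## 5 Efficient measure learning

A random text lets the learner reconstruct the informant. It also supplies at once an element of the target, possibly a very large one. That element excludes every language disjoint from the target, which is why $d^\cap$ takes the place of $d$.

### 5.1 Basic concepts

Put $w(x)=2^{-2|x|-1}$ and $r_0(x)=8(x+1)^2$. From $x+1\le2^{|x|}\le2(x+1)$ we get
$$\frac1{r_0(x)}\le w(x)\le\frac1{(x+1)(x+2)},\qquad\sum_{x\ge D}w(x)\le\frac1{D+1}.\tag{2}$$

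**Definition 9** For $a\in L$, let $\delta_{L,a}$ give mass $w(x)$ to each $x\in L\setminus\{a\}$ and the remaining mass to $a$. By (2), $\delta_{L,a}\in\mathcal D_{r_0}(L)$.

**Fact 4** *Let $L\ne L'$ and $a\in L\cap L'$. The probabilities, under $\delta_{L,a}$ and $\delta_{L',a}$, of an event depending on $T$ samples differ by at most $T/(\Delta(L,L')+1)$.*

**Proof** Draw $x$ with probability $w(x)$, and draw $a$ with the remaining probability. Replacing draws outside $L$ by $a$ gives $\delta_{L,a}$, and likewise for $L'$. The two results differ only when the draw is in exactly one of the languages. Apply (2) and the union bound. q.e.d.

The next fact refines the reconstruction used for Theorem 4 of [Fontani 01]. For fixed $r$, put
$$\tau_k(x)=r(x)\cdot|k(x+1)(x+2)|,$$
where the bars denote binary length. Given a text, let $\widehat L$ be the set of those $x$ that occur among its first $\tau_k(x)$ terms. The string $\widehat L[u]$ is computable in polynomial time from $k$ and the first $\tau_k(u)$ terms.

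**Fact 5** *For $\delta\in\mathcal D_r(L)$, we have $\widehat L=L$ with probability greater than $1-1/k$.*

**Proof** Almost surely $\widehat L\subseteq L$. An element $x\in L$ is missed with probability at most $e^{-\tau_k(x)/r(x)}<1/(k(x+1)(x+2))$. These last bounds sum to $1/k$ over $\omega$. q.e.d.

### 5.2 Main results for $EX^{eff}_{meas}$ and $EX^{v\text{-}eff}_{meas}$

**Theorem 2** *Let $g(a,\sigma)$ be a p-time function and $r$ a polynomial. There is a measure learner with the following property. Suppose that, for every $a\in L$, the learner $g(a,\cdot)$ converges to $L$ on informant within $T$ steps. Then, for every $\delta\in\mathcal D_r(L)$, the measure learner converges to $L$ with probability greater than $1-1/k$ within*
$$\tau_k(T)=O\big(r(T)\log(k(T+2))\big)\ \text{ steps}.$$

**Proof** Let $a_0$ be the first sample. At step $v$, find the largest $u$ with $\tau_k(u)\le v$ and output $g(a_0,\widehat L[u])$. Output $0$ if there is no such $u$. Fact 5 gives the claim. q.e.d.

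The proof in [Fontani 01] gives a bound of order $r(T)(T+k)$. The bound of Theorem 2 is optimal up to a factor depending on $r$. To see this, take $L_0=\omega$ and $L_i=\omega\setminus\{|i|\}$ for $i\ge1$. On informant, $T+1$ steps suffice for $\omega$ and for all $\omega\setminus\{x\}$ with $1\le x\le T$.

**Proposition 3** *Let $r\ge r_0$ on $[0,\infty)$, $k\ge2$ and $T\ge1$. Suppose a measure learner converges within $M$ steps, with probability greater than $1-1/k$, on each of these $T+1$ languages $L$ and each $\delta\in\mathcal D_r(L)$. Then $M>\frac12r(T/2)\ln(kT/4)$.*

**Proof** Let $\delta(x)=1/r(x)$ for $x\ge1$, with the remaining mass at $0$. Then $\delta\in\mathcal D_r(\omega)$. Conditioning $\delta$ on avoiding $x$ gives a member of $\mathcal D_r(\omega\setminus\{x\})$. So, for $T/2<x\le T$, the guess at step $M$ on a $\delta$-text names $\omega\setminus\{x\}$ with probability at least
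$$\tfrac12(1-1/r(x))^M\ge\tfrac12e^{-2M/r(T/2)}.$$
There are at least $T/2$ such events. They are disjoint, and each is a failure on $\omega$. Hence $(T/4)e^{-2M/r(T/2)}<1/k$. q.e.d.

**Theorem 3** *For every uniform class $\mathcal W$:*

(i) $\mathcal W\in EX^{eff}_{meas}\iff\mathcal W\in\overline{EX}^{eff}_{meas}\iff\mathcal W$ *satisfies* $(\cap)$.

(ii) $\mathcal W\in\overline{EX}^{v\text{-}eff}_{meas}\ \Rightarrow\ \mathcal W$ *satisfies* $(\cap')$.

**Proof** Let $\mathcal W\in\overline{EX}^{eff}_{meas}$, and take the learner and the polynomial $q$ for $r_0$, with $k=4$. Let $j<m(L)$, $a\in L\cap L_j$ and $T=q(m(L),4)$. The guess at step $T$ names $L$ with probability greater than $3/4$ under $\delta_{L,a}$, and less than $1/4$ under $\delta_{L_j,a}$. Fact 4 gives $\Delta(L,L_j)+1<2T$, which proves $(\cap)$. The same argument with $T=q(n(L),4)$ proves (ii).

Now assume $(\cap)$. Let $g(a,\sigma)$ be the least $j\le|\sigma|$ such that $a\in L_j$ and $L_j[|\sigma|]=\sigma$, or $0$ if there is none. This is a p-time function. If $a\in L$ and $u\ge m(L)+d^\cap(L)$, then $g(a,L[u])=m(L)$. Indeed, each earlier language either misses $a$ or differs from $L$ below $d^\cap(L)$. Theorem 2 gives $\mathcal W\in EX^{eff}_{meas}$. The remaining implication is trivial. q.e.d.

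**Theorem 4** *The following are equivalent:*

(i) *Every uniform class satisfying $(\cap')$ is in $EX^{v\text{-}eff}_{meas}$.*

(ii) $\mathcal P=\mathcal{NP}$.

**Proof** (ii)⇒(i) In the preceding definition of $g$, replace $j\le|\sigma|$ by $|j|\le|\sigma|$. Under (ii), binary search computes $g$ in polynomial time. For $a\in L$, the learner $g(a,\cdot)$ now converges within $n(L)+d^\cap(L)$ steps. Apply Theorem 2.

(i)⇒(ii) For a formula $z$, let $a_z$ be the number with binary expansion $1z$. Let the code of $(z,y)$ name $\{a_z\}$ when the assignment $y$ satisfies $z$, and let all other numbers name $\{0\}$. Distinct languages of this class are disjoint, so $(\cap')$ holds.

A singleton has only the constant text. Hence, if $z$ is satisfiable, the learner run on $a_z,a_z,\dots$ with $k=2$ outputs an index of $\{a_z\}$ within polynomially many steps. This index contains a satisfying assignment. Running the learner and checking its output decides SAT. q.e.d.

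## 6 Probabilistic identification

### 6.1 Basic concepts

**Definition 10** A *staged learner* receives, at stage $v\ge1$, the string $L[v]$ and a fresh block $\rho_v$ of $\beta(v)$ fair tosses, where $\beta$ is a polynomial. Its guess is a p-time function of $L[v],\rho_1,\dots,\rho_v$. Convergence is measured in stages.

A string is *sparse* if it contains fewer than two 1s. A staged learner is *frugal* if its guesses never depend on a block $\rho_v$ for which $L[v]$ is sparse.

**Proposition 4** *Suppose a staged learner identifies $\mathcal W$ with bound $T(L,k)$. Then, in the same hypothesis space:*

(i) *$\mathcal W$ is identifiable with probability, with a bound polynomial in $T(L,k)$.*

(ii) *If the learner is frugal, $\mathcal W$ is measure identifiable, with a bound polynomial in $T(L,3k)+|k|$.*

**Proof** (i) At step $u$, simulate the stages $v$ with $\beta(1)+\dots+\beta(v)\le u$ and output the last guess, or $0$ if there is none.

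(ii) We extract tosses from the text by the method of [von Neumann 51]. Fix $r$ and $k$. The even and odd positions form two independent texts. Compute $\widehat L$ from the first, with $3k$ in place of $k$. Cut the second into pairs. Going through the stages in order, assign to each toss of stage $v$ its own group of
$$N_v=r(v)^2\cdot|3k\beta(v)v(v+1)|$$
consecutive pairs.

If $\widehat L[v]$ is sparse, set all tosses of stage $v$ to $0$. Otherwise let $x<x'<v$ be the two least elements of $\widehat L$. Call the pairs $(x,x')$ and $(x',x)$ *useful*, with values $0$ and $1$ respectively. A toss is the value of the first useful pair in its group, or $0$ if there is none. At each step, simulate as many stages as the data allow and output the last guess. The first $v$ stages need a number of samples polynomial in $v+|k|$.

Compare this with an ideal run, which uses $L$ in place of $\widehat L$ and replaces every default $0$ by an independent fair toss. The groups are disjoint and the two useful pairs are equally likely, so the ideal tosses are independent and fair. The ideal run therefore fails to converge to $L$ within $T(L,3k)$ stages with probability less than $1/(3k)$.

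If $L[v]$ is not sparse, a group of stage $v$ in the ideal run has no useful pair with probability at most
$$e^{-2N_v/r(v)^2}<\frac1{3k\beta(v)v(v+1)}.$$
The sum over all such groups is at most $1/(3k)$. Also, $\widehat L\ne L$ with probability less than $1/(3k)$. Outside these two events, frugality makes the simulated and ideal guesses identical. The total failure probability is less than $1/k$. q.e.d.

### 6.2 Main results for $\overline{EX}^{v\text{-}eff}_{prob}$ and $\overline{EX}^{pt}_{prob}$

**Theorem 5** *The following are equivalent:*

(i) *Every uniform class satisfying $(*')$ is in $\overline{EX}^{v\text{-}eff}_{prob}$.*

(ii) *Every such class is very efficiently identified with probability by a learner whose final guess is a p-time program for the target.*

(iii) $\mathrm{Sep}(\mathcal{BPP})$.

The learner of Proposition 1 does not carry over directly. On short prefixes, a probabilistic separator may have any error probability. Since the learner is not given $k$, we keep retesting these prefixes, and we must prevent the tests from causing late changes of guess. We do this with a slowly rising threshold. Moving thresholds are also used for $\mathcal{BPP}$ search problems in [Goldreich 11].

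**Proposition 5** *Let $F$ be a $\mathcal{BPP}$ separator of the prediction pair of $\mathcal W$ and $p$. Let $f(\sigma)$ be its more likely output on $\sigma$, with $0$ in case of a tie. Then a staged learner identifies $\mathcal W$ in $H^f$ with bound $p(n(L))+|k|+1$. It is frugal if $F$ uses no tosses on sparse strings.*

**Proof** Put
$$\eta_u=\Pr[F(L[u])\ne L(u)],\qquad\theta_v=\frac12-\frac1{8v},\qquad\gamma_v=\frac1{32v^2}.$$
At stage $v$, for each $u<v$, the learner runs $F(L[u])$ independently $v/\gamma_v^2$ times. Let $\eta_{u,v}$ be the observed error frequency. If $\eta_{u,v}\ge\theta_v$, position $u$ is *marked* permanently. The guess is the prefix of the informant ending at the last marked position, or the empty string if nothing is marked. Prefixes of sparse strings are sparse, which gives the claim about frugality.

Call stage $v$ *accurate* if every $\eta_{u,v}$ is within $\gamma_v$ of $\eta_u$. By [Hoeffding 63], a frequency in $N$ independent trials deviates from its mean by more than $\gamma$ with probability at most $2e^{-2N\gamma^2}$. So stage $v$ is inaccurate with probability at most $2ve^{-2v}\le2^{-v}$.

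Let $V=p(n(L))+|k|+1$. With probability at least $1-2^{1-V}>1-1/k$, all stages $v\ge V$ are accurate. Assume that they are.

(a) *No position $u\ge V$ is ever marked.* Such a position is tested only at accurate stages. By (1), $\eta_u\le1/3$, so $\eta_{u,v}\le1/3+1/32<3/8\le\theta_v$.

(b) *No position $u<V$ is first marked after stage $V$.* We have $\theta_{v+1}-\theta_v=1/(8v(v+1))\ge2\gamma_v$. Thus, for $v\ge V$, the inequality $\eta_{u,v+1}\ge\theta_{v+1}$ implies
$$\eta_{u,v}\ge\eta_{u,v+1}-2\gamma_v\ge\theta_v.$$
By downward induction, a position that meets the threshold after stage $V$ also meets it at stage $V$.

(c) *Every position with $\eta_u\ge1/2$ is marked by stage $V$.* By (1), such a position satisfies $u<V$, and $\eta_{u,V}\ge1/2-\gamma_V\ge\theta_V$.

By (a) and (b), the guess is a fixed prefix $\sigma$ from stage $V$ on. By (c), $\eta_u<1/2$ for all $u\ge|\sigma|$, so $f(L[u])=L(u)$ for these $u$. Hence $H^f_\sigma=L$. q.e.d.

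**Proposition 6** *Suppose the well separated languages of $\mathcal W(A_0,A_1)$ are very efficiently identifiable with probability, or very efficiently measure identifiable, in some hypothesis space. Then $(A_0\setminus A_1,A_1\setminus A_0)$ is $\mathcal{BPP}$-separable. In the measure case, it is $\mathcal P$-separable if $A_0,A_1\subseteq0^*$.*

**Proof** Fix $k=10$ and, in the measure case, take the learner for $r_0$. Use the algorithm of Proposition 2 with the polynomial $q(\cdot,10)$. A learner with probability is given the informant of $K_0$ and fair tosses. A measure learner is given a $\delta_{K_0,s-1}$-text. All masses of this distribution are multiples of $2^{-2|s|-1}$, so it can be sampled exactly in polynomial time.

If $z\in A_0\setminus A_1$, the guesses at steps $T_1$ and $T_2$ agree with probability greater than $9/10$.

Let $z\in A_1\setminus A_0$. On data for $K_1$, using $\delta_{K_1,s-1}$ in the measure case, the guess at step $T_1$ would name $K_1$ with probability greater than $9/10$. Passing to the actual data does not change this probability in the first case. In the measure case, Fact 4 bounds the change by $T_1/(t+1)<1/10$. The guess at step $T_2$ names $K_0$ with probability greater than $9/10$. Hence the guesses differ with probability greater than $7/10$.

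If $z\in0^*$, then $K_0=\{s-1\}$. The measure simulation is then deterministic, so its answer is correct in both cases above. q.e.d.

**Proof of Theorem 5** (iii)⇒(ii) follows from Proposition 5, Proposition 4(i) and Fact 2, since the majority function $f$ is a computable separator. (ii)⇒(i) is trivial. (i)⇒(iii) follows from Fact 3 and Proposition 6. q.e.d.

Propositions 2 and 6 do not require $A_0$ and $A_1$ to be disjoint. This yields a representation-independent form of Fontani's equivalences.

**Theorem 6** *The following are equivalent:*

(i) *Every uniform class is in $EX^{pt}_{prob}$.*

(ii) *Every uniform class is in $\overline{EX}^{pt}_{prob}$.*

(iii) $\mathcal{NP}=\mathcal{RP}$.

*The same holds on informant, with $\mathcal P=\mathcal{NP}$ in (iii).*

**Proof** (iii)⇒(i) We use identification by enumeration, as in [Fontani 01]. At stage $v$, seek the least $j$ with $|j|\le v$ and $L_j[v]=L[v]$, and output $0$ if there is none. Binary search finds it with $O(v)$ queries to an $\mathcal{NP}$ set. Under (iii), this can be done in polynomial time with total error at most $2^{-v}$. For $v\ge n(L)+d(L)$, the correct result is $m(L)$. Summing the errors gives the bound $n(L)+d(L)+|k|+1$. Apply Proposition 4(i).

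(i)⇒(ii) is trivial.

(ii)⇒(iii) Let $A_b$ be the set of pairs of formulas $(\varphi_0,\varphi_1)$ in which $\varphi_b$ is satisfiable. A pointwise efficient learner for $\mathcal W(A_0,A_1)$ is very efficient on its well separated languages. Proposition 6 therefore gives an algorithm that selects the satisfiable formula whenever exactly one of the two is satisfiable.

We finish by the self-reduction of [Selman 79]. Given a formula with $h$ variables, reduce the selection error to $1/(3h)$ by majority vote. Fix the variables one at a time, letting the algorithm choose between the two restrictions. If the formula is satisfiable, satisfiability is preserved throughout with probability at least $2/3$. Accept only if the final assignment satisfies the formula. Thus $\mathrm{SAT}\in\mathcal{RP}$.

On informant, the same arguments are deterministic, with Proposition 2 in place of Proposition 6. q.e.d.

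### 6.3 Main results for measure identification under $(*')$

**Theorem 7**

(i) *Every uniform class satisfying $(*')$ is in $\overline{EX}^{v\text{-}eff}_{meas}$ if and only if $\mathrm{Sep}(\mathcal{BPP})$ and TSep hold.*

(ii) *Every uniform class satisfying $(*')$ is in $EX^{v\text{-}eff}_{meas}$ if and only if $\mathcal{NP}=\mathcal{RP}$ and TSearch hold.*

**Proof** For a sparse string $\sigma$, put $\kappa(\sigma)=\langle|\sigma|,x\rangle$, where $x$ is the position of its 1, or $x=|\sigma|$ if it has none. The strings $\sigma$ and $0^{\kappa(\sigma)}$ are computable from each other in polynomial time.

(i) (⇒) Apply Fact 3 and both conclusions of Proposition 6.

(⇐) The unary codes of the sparse members of $B_0$ and $B_1$ form a disjoint pair of $\mathcal{NP}$ subsets of $0^*$. Use TSep on sparse strings and $\mathrm{Sep}(\mathcal{BPP})$ on the others. This separates the prediction pair without tosses on sparse strings. Propositions 5 and 4(ii) give the measure learner.

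(ii) (⇒) Fix an $\mathcal{NP}$ witness relation. With $s=s(z,1)$, let the code of $(z,1^s,y)$ name $K_0(z,1)$ when $y$ is a witness for $z$. Let all other numbers name $\{0\}$. The first paragraph of the proof of Fact 3 shows that this class satisfies $(*')$.

Run its proper learner for $r_0$, with $k=10$, on a $\delta_{K_0(z,1),s-1}$-text. If $z$ has a witness, then with probability greater than $9/10$ the guess after polynomially many steps contains one. Witnesses can be checked, so $\mathcal{NP}=\mathcal{RP}$. For $z\in0^*$ the simulation is deterministic, so TSearch holds.

(⇐) Let $\mathcal W$ satisfy $(*')$ with $p$. We first construct a p-time routine $S(\sigma)$. It returns an index $j$ of minimum length subject to $|j|\le|\sigma|$ and $L_j[|\sigma|]=\sigma$, or $0$ if there is none.

- If $\sigma$ is not sparse, use the binary search of Theorem 6, with error at most $2^{-|\sigma|}$.
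- If $\sigma$ is sparse, consider the instances $0^{\langle\kappa(\sigma),h\rangle}$ whose witnesses are the $j$ with $|j|\le h$ and $L_j[|\sigma|]=\sigma$. Apply TSearch for $h=0,\dots,|\sigma|$ and return the first output that is a witness.

The staged learner starts with the guess $0$. At stage $v$ it computes $j=S(L[v])$. It keeps its previous guess $e$ if $L_e[v]=L[v]$ and $|e|\le|j|$, and otherwise adopts $j$. This learner is frugal.

Let $V=p(n(L))+|k|+1$. With probability greater than $1-1/k$, the routine is correct at all stages $v\ge V$. For these $v$, Fact 1 shows that every index of length at most $n(L)$ consistent with $L[v]$ names $L$. So $S$ returns an index of $L$ of length exactly $n(L)$. The guess after stage $V$, whether kept or adopted, is therefore such an index, and it is never replaced. Apply Proposition 4(ii). q.e.d.

Theorems 1, 5 and 7 establish the four new entries of the Main Theorem.

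**Remark 2** The abstract of [Fontani 01] announces that very efficient identification with probability implies very efficient measure identification. The body of that paper proves the implication for efficient identification, and for very efficient identification on informant. By Theorem 7(ii) and Fontani's Theorems 8 and 9, if $\mathcal{NP}=\mathcal{RP}$ then the inclusion $EX^{v\text{-}eff}_{prob}\subseteq EX^{v\text{-}eff}_{meas}$ is equivalent to TSearch.

**Remark 3** The lower bounds for $\overline{EX}$ hold in every hypothesis space, including the uniform ones. The final programs in Theorems 1 and 5 run in polynomial time, but the search in Fact 2 may add a very large constant depending on the guess. We do not know whether the separability statements also suffice when the hypothesis space must itself be a uniform class.

## References

[Allender and Watanabe 90] Allender, E., Watanabe, O.: "Kolmogorov Complexity and Degrees of Tally Sets"; Information and Computation, 86 (1990), 160-178.

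[Angluin 88] Angluin, D.: "Identifying Languages from Stochastic Examples"; Technical Report 614, Yale University (1988).

[Blanc et al. 25] Blanc, G., Koch, C., Strassle, C., Tan, L.-Y.: "Computational-Statistical Tradeoffs from NP-hardness"; arXiv:2507.13222 (2025).

[Fontani 00] Fontani, S.: "Efficient Identification of Classes of P-Time Functions"; Journal of Universal Computer Science, 6, 8 (2000), 759-780.

[Fontani 01] Fontani, S.: "Efficient Measure Learning"; Journal of Universal Computer Science, 7, 9 (2001), 794-815.

[Gold 67] Gold, E.M.: "Language Identification in the Limit"; Information and Control, 10 (1967), 447-474.

[Goldreich 11] Goldreich, O.: "In a World of P=BPP"; Lecture Notes in Computer Science, 6650 (2011), 191-232.

[Grollmann and Selman 88] Grollmann, J., Selman, A.L.: "Complexity Measures for Public-Key Cryptosystems"; SIAM Journal on Computing, 17 (1988), 309-335.

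[Hoeffding 63] Hoeffding, W.: "Probability Inequalities for Sums of Bounded Random Variables"; Journal of the American Statistical Association, 58 (1963), 13-30.

[Høgsgaard and Pabbaraju 26] Høgsgaard, M.M., Pabbaraju, C.: "Agnostic Language Identification and Generation"; arXiv:2601.23258 (2026).

[Homer and Selman 92] Homer, S., Selman, A.L.: "Oracles for Structural Properties: The Isomorphism Problem and Public-Key Cryptography"; Journal of Computer and System Sciences, 44 (1992), 287-301.

[Kalavasis, Mehrotra and Velegkas 25] Kalavasis, A., Mehrotra, A., Velegkas, G.: "On the Limits of Language Generation: Trade-Offs between Hallucination and Mode Collapse"; Proc. STOC (2025).

[Kapur and Bilardi 92] Kapur, S., Bilardi, G.: "Language Learning from Stochastic Input"; Proc. COLT (1992).

[Kearns and Valiant 94] Kearns, M., Valiant, L.G.: "Cryptographic Limitations on Learning Boolean Formulae and Finite Automata"; Journal of the ACM, 41 (1994), 67-95.

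[Pitt and Valiant 88] Pitt, L., Valiant, L.G.: "Computational Limitations on Learning from Examples"; Journal of the ACM, 35 (1988), 965-984.

[Selman 79] Selman, A.L.: "P-Selective Sets, Tally Languages, and the Behavior of Polynomial Time Reducibilities on NP"; Mathematical Systems Theory, 13 (1979), 55-65.

[von Neumann 51] von Neumann, J.: "Various Techniques Used in Connection with Random Digits"; National Bureau of Standards Applied Mathematics Series, 12 (1951), 36-38.
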